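# A Short Proof, With Corrections, of Global Practical Fixed-Time Cooperative Output Regulation Under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Liu, Ye, Zhang and Feng stated a global practical fixed-time regulation theorem for uncertain strict-feedback agents on an undirected network under denial-of-service attacks of limited average duration. This paper gives a short, self-contained proof of a corrected form of it. One integration replaces the analysis of successive attack intervals, and one skew-symmetry identity replaces the recursive Lyapunov analysis. Two examples show that the statement needs correcting. First, the original observer output can have an unbounded second derivative; when it is not smooth enough, a moving average takes its place. Second, the original residual set can be too small when there are many unknown parameters; above an explicit threshold on their number, either one constant or the adaptation gain is rescaled. With the latter choice, the original residual set and convergence time are obtained under the original gain conditions. Explicitly time-dependent nonlinearities require a chain-rule term in the controller and, for boundedness of all signals, bounds that are uniform in time.

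**Index Terms.** Adaptive backstepping, cooperative output regulation, denial-of-service attacks, fixed-time convergence.

## I. Introduction

In cooperative output regulation (COR), the agents of a multi-agent system (MAS) must track or reject signals from an exosystem that only some of them can measure. A standard solution gives each agent a distributed observer of the exosystem and a local controller [2]. Denial-of-service (DoS) attacks interrupt the links used by the observer, and are commonly modeled by a bound on their total duration [3].

Fixed-time control [4] asks for a convergence time that is bounded independently of the initial state. Cao, Liu, Ye, Zhang and Feng [1] posed the practical fixed-time COR problem for uncertain nonlinear MASs under DoS attacks. Their observer proof treats large and small errors separately, and in each phase iterates estimates over the attack intervals. Their controller proof uses $n$ nested Lyapunov functions per agent. A later result for linear agents on directed graphs [5] has gain conditions and a settling-time bound of the same two-phase form.

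This paper reproves the main result, [1, Theorem 2], together with the observer theorem on which it rests. The observer error is measured by the time needed to remove it at the attack-free decay rate. This quantity is bounded, falls at least at unit rate between attacks, and rises at a bounded rate during them. One integration therefore gives fixed-time convergence, without two of the five gain conditions in [1]. For the controller, the couplings among the backstepping errors are skew-symmetric and cancel at once.

The literal statement in [1] cannot be proved, because Section IV gives two counterexamples to it. Theorem 2 below keeps its assumptions and gain conditions and differs from it in the following respects. Here $N$ is the number of agents, $n$ their order, and $m$ the number of unknown parameters per agent.

1. The controller needs $n$ continuous derivatives of the estimate, which the filters of [1] do not always supply. The theorem covers the original estimate whenever it is $C^n$, and a moving average in all cases.
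2. The residual set and convergence time of [1] are proved unchanged for $m\le N(n+1)-n/4$. For arbitrary $m$, they hold after multiplying the adaptation gain by $\sqrt m$. With the original gain, they hold with $(m+n/4)/(n+1)$ in place of $N$.
3. If the nonlinearities depend explicitly on time, the controller includes a partial time derivative omitted in [1], and boundedness of all signals is proved under bounds uniform in time. Neither point affects time-invariant nonlinearities.

The tools are classical. Integrating the reciprocal of a decay rate is a standard way to compute settling times [6], [7]. It is also used for switched systems with unstable modes; the closest works in method are [8], [9]. The skew-symmetric error system comes from the tuning-function design of [10, Ch. 4], and the moving average is a finite-memory deadbeat estimator in the spirit of [11]. The observer, the controller, the Lyapunov functions and the elementary estimates follow [1], but no result of [1] is assumed.

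*Notation:* $\|\cdot\|$ is the Euclidean norm and $\otimes$ the Kronecker product. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. Powers of vectors are taken entrywise, using real odd roots. Empty sums are zero.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Nodes $1,\dots,N$ are the agents and node $0$ is the exosystem. Put $a_{ij}=a_{ji}=1$ if distinct agents $i,j$ are linked, and $a_{i0}=1$ if agent $i$ measures the exosystem. All other weights are zero. Let $\mathcal H$ be the Laplacian of the agent graph plus $\operatorname{diag}(a_{10},\dots,a_{N0})$. For $y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^q$, and $y_0=0$,

$$
y^T(\mathcal H\otimes I_q)y=\sum_{0\le j<i\le N}a_{ij}\|y_i-y_j\|^2. \tag{1}
$$

Hence $\mathcal H$ is positive definite if every agent is joined to node $0$ by a path.

### B. DoS Attacks

The weight in force at time $t$ is a measurable function $a_{ij}^\sigma(t)$, equal to $0$ while the link is attacked and to $a_{ij}$ otherwise. As in [1], an attack on a link between two agents blocks both directions. Let $|\Psi_D(0,t)|$ be the total time in $[0,t]$ during which at least one link is attacked.

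### C. Useful Lemmas

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The first lemma is a level-set form of the estimate in [4].

**Lemma 1.** Let $A,B,\gamma_2>0$, $0<\gamma_1<1$ and $V_*\ge0$. Let $V\ge0$ be $C^1$ on $[t_1,\infty)$, with $\dot V\le-AV^{1-\gamma_1}-BV^{1+\gamma_2}$ whenever $V>V_*$. Then $V(t)\le V_*$ for all $t\ge t_1+\frac1{A\gamma_1}+\frac1{B\gamma_2}$.

*Proof:* If $V(t)>V_*$, then $V>V_*$ on $[t_1,t]$, because $V$ decreases above this level. Separating variables gives

$$
t-t_1<\int_0^1\frac{du}{Au^{1-\gamma_1}}+\int_1^\infty\frac{du}{Bu^{1+\gamma_2}}=\frac1{A\gamma_1}+\frac1{B\gamma_2}. \qquad\blacksquare
$$

Fix positive odd integers $a<b$ and put $\gamma=(b-a)/(2b)$. For a triple $\mu$ of positive numbers, let

$$
f_\mu(y)=\mu_1y+\mu_2y^{a/b}+\mu_3y^{2-a/b}.
$$

This map acts on each entry as a continuous, odd, increasing function.

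**Lemma 2.** If $y$ has at most $K$ entries, then

$$
y^Tf_\mu(y)\ge\mu_1\|y\|^2+\mu_2\|y\|^{2-2\gamma}+\mu_3K^{-\gamma}\|y\|^{2+2\gamma}.
$$

*Proof:* Apply subadditivity of $u^{1-\gamma}$ and convexity of $u^{1+\gamma}$ to the squared entries of $y$. $\blacksquare$

### D. Problem Formulation

For $i=1,\dots,N$ and $s=1,\dots,n$, consider

$$
\dot x_{is}=x_{i(s+1)}+\phi_{is}^T(t,x_{i1},\dots,x_{is})\theta_i+b_{is}v,\qquad e_i=x_{i1}+R_iv,\qquad \dot v=Sv. \tag{2}
$$

Here $x_{i(n+1)}$ denotes the scalar input $u_i$, $e_i$ is the regulated output, and $v\in\mathbb R^q$ is the exosystem state. The constant $\theta_i\in\mathbb R^m$ is unknown. The smooth functions $\phi_{is}$, the rows $b_{is},R_i$ and the matrix $S$ are known.

**Assumption 1.** For some $p_d>1$ and $\nu_d>0$, $|\Psi_D(0,t)|\le D(t):=t/p_d+\nu_d$ for all $t\ge0$.

**Assumption 2.** In the attack-free graph, every agent is joined to node $0$ by a path.

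**Assumption 3.** $S$ is diagonalizable over $\mathbb C$, with spectrum on the imaginary axis.

**Assumption 4.** Each $\phi_{is}$ and its partial derivatives of order less than $n$ are bounded, uniformly in $t\ge0$, on bounded sets of states.

**Remark 1.** Assumptions 1–3 are those of [1]. Assumption 4 is automatic for time-invariant $\phi_{is}$ and is used only for boundedness as $t\to\infty$. Some such condition is needed for any controller: if $\dot x=u+t\theta$ with $\theta\ne0$, then $x$ and $u$ cannot both be bounded.

**Definition 1.** A distributed strategy solves the *resilient global practical fixed-time COR problem* if there are $\varepsilon,t_a>0$ such that, from every initial condition, all closed-loop signals are bounded and $|e_i(t)|\le\varepsilon$ for all $i$ and all $t\ge t_a$.

## III. Main Results

The observer is treated first. Once it has converged, each agent can be analyzed on its own.

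### A. Distributed Resilient Fixed-Time Observer

With positive gain triples $\mu,\delta$ and $\epsilon_{0n}=v$, the observer of [1] is

$$
\begin{aligned}
\dot\epsilon_{in}&=S\epsilon_{in}-\sum_{j=0}^Na_{ij}^\sigma(t)f_\mu(\epsilon_{in}-\epsilon_{jn}),\\
\dot\epsilon_{ik}&=S\epsilon_{ik}-f_\delta(\epsilon_{ik}-\epsilon_{i(k+1)}),\qquad k=0,\dots,n-1.
\end{aligned} \tag{3}
$$

Its output is $\hat v_i=\epsilon_{i0}$. Write $\lambda_H=\lambda_{\min}(\mathcal H)$ and $\lambda_S=\lambda_{\max}(S+S^T)$, fix $c_s>0$, and set

$$
\begin{aligned}
c_1&=2\mu_1\lambda_H-\lambda_S,& c_2&=\tfrac{\mu_2}2(4\lambda_H)^{1-\gamma},\\
c_3&=\tfrac{\mu_3}2(2qN^2)^{-\gamma}(4\lambda_H)^{1+\gamma},& c_4&=\max\{\lambda_S,c_s\}.
\end{aligned}
$$

These are the constants of [1], whose matrices $\bar{\mathcal H}$ and $\tilde{\mathcal H}$ equal $\mathcal H$ because the weights are $0$ or $1$. The gain conditions of [1] read

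1) $c_1>0$;
2) $c_4<c_1(p_d-1)$;
3) $c_4\exp(\gamma c_4\nu_d)<c_2(p_d-1)$;
4) $\exp(\gamma c_4D(T))\le\gamma c_2(T-D(T))$;
5) $\lambda_S\le2\delta_1$.

The numbers $\bar t_o$ and $T$ are determined by

$$
\bar t_o-\Big(1+\frac{c_4}{c_1}\Big)D(\bar t_o)=\frac1{\gamma c_1}\ln\Big(1+\frac{c_1}{c_3}\Big),\qquad \exp(\gamma c_4D(T))=\frac{c_2(p_d-1)}{c_4}, \tag{4}
$$

which restate [1, (6)–(7)] with $T=\tilde t_o-\bar t_o$. The settling-time bound of [1] is

$$
t_o=\bar t_o+T+n\Delta,\qquad \Delta=\frac1\gamma\Big(\frac1{\delta_2}+\frac{(Nq)^\gamma}{\delta_3}\Big). \tag{5}
$$

The present proof works with $Q(w)=c_2+c_1w+c_3w^2$ and

$$
J=\int_0^\infty\frac{dw}{\gamma Q(w)},\qquad c_0=\max_{w\ge0}\frac{c_4w}{Q(w)}=\frac{c_4}{c_1+2\sqrt{c_2c_3}},\qquad t_*=\frac{p_d\big(J+(1+c_0)\nu_d\big)}{p_d-1-c_0}.
$$

Under conditions 1) and 2), $J$ is finite and $c_0<c_4/c_1<p_d-1$.

**Theorem 1.** Let Assumptions 1–2 and conditions 1)–2) hold. Then every solution of (3) extends to $[0,\infty)$, and:

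(i) $\epsilon_{in}(t)=v(t)$ for all $i$ and $t\ge t_*$;

(ii) under condition 5), all observer states equal $v(t)$ for $t\ge t_*+n\Delta$;

(iii) under conditions 3)–4), $t_*+n\Delta\le t_o$.

The proof is in the Appendix.

**Remark 2.** Theorem 1 contains [1, Theorem 1]. Conditions 3)–4) serve only to compare the two time bounds. The proof in [1] also applies the duration bound on $[\bar t_o,t]$, although Assumption 1 provides it only on $[0,t]$. The proof here uses it only on $[0,t]$.

The output $\hat v_i$ is always $C^1$, but it need not be $C^2$ (Example 1). To obtain a smooth estimate, take a smooth function $k:\mathbb R\to\mathbb R$ with integral one and compact support in $(0,\Delta)$, and put

$$
r_i(t)=\int_0^tk(t-s)\exp(S(t-s))\,\epsilon_{in}(s)\,ds. \tag{6}
$$

This moving average uses only the recent past of agent $i$'s own estimate. It is $C^\infty$, since derivatives fall on the kernel. As $\exp(S(t-s))v(s)=v(t)$, Theorem 1(i) gives $r_i(t)=v(t)$ for $t\ge t_*+\Delta$.

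### B. Distributed Resilient Adaptive Fixed-Time Control Strategy

Choose positive constants $\kappa_{is},\eta_{is},\chi_{is},\zeta_{i1},\zeta_{i2}$, constants $\rho_{is}>\frac12$, a positive integer $\beta$, and symmetric positive definite matrices $\Gamma_i$. Fix an agent and suppress the index $i$. Let $r$ be a $C^n$ estimate of $v$, and let $\hat\theta$ be the estimate of $\theta$. Put $\ell=\zeta_1\hat\theta+\zeta_2\hat\theta^3$ and $\xi_l=\operatorname{sign}\|b_l\|$.

Starting from $\alpha_0=z_0=0$, define for $s=1,\dots,n$

$$
\begin{aligned}
z_s&=x_s+Rr^{(s-1)}-\alpha_{s-1},& p_{sl}&=\frac{\partial\alpha_{s-1}}{\partial x_l},& g_s&=\frac{\partial\alpha_{s-1}}{\partial\hat\theta}\Gamma,\\
w_s&=\phi_s-\sum_{l<s}p_{sl}\phi_l,& B_s&=b_s-\sum_{l<s}p_{sl}b_l,& d_s&=\sum_{l<s}\xi_lp_{sl}^2,
\end{aligned}
$$

and, with $\tau_s=\sum_{l\le s}w_lz_l$,

$$
\begin{aligned}
\psi_s&=\kappa_s\chi_s^{3/2-2\beta}z_s^{2\beta-1}+\eta_sz_s^3+\big(\rho_s+\tfrac12d_s\big)z_s,\\
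E_s&=\frac{\partial\alpha_{s-1}}{\partial t}+\sum_{l<s}\Big(p_{sl}x_{l+1}+\frac{\partial\alpha_{s-1}}{\partial r^{(l-1)}}r^{(l)}\Big),\\
\alpha_s&=-z_{s-1}-\psi_s-w_s^T\hat\theta-B_sr+E_s+g_s(\tau_s-\ell)+\sum_{l<s}(g_lw_s)z_l.
\end{aligned} \tag{7}
$$

Here $\alpha_s$ is regarded as a function of $t,x_1,\dots,x_s,\hat\theta,r,\dots,r^{(s-1)}$. The control and adaptive laws are

$$
u=\alpha_n-Rr^{(n)},\qquad \dot{\hat\theta}=\Gamma(\tau_n-\ell). \tag{8}
$$

For $r=\hat v$, this is the controller [1, (9)–(13)] with its terms collected and two slips repaired. The term $\partial\alpha_{s-1}/\partial t$, which vanishes for time-invariant nonlinearities, has been included. In $\tau_s$, the factor printed there as $\partial\alpha_l/\partial x_l$ is read as $\partial\alpha_{s-1}/\partial x_l$.

As in [1], fix $\varpi\in(0,1)$ and $0<\varepsilon_{il}<(2/3)^{3/2}$. With $\lambda_i=\lambda_{\max}(\Gamma_i^{-1})$, define

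$$
\kappa=\min_{i,s}\Big\{\kappa_{is},\frac{\zeta_{i1}}{\lambda_i^{3/4}}\Big\},\qquad
\eta=\frac1{n+1}\min_{i,s,l}\Big\{\eta_{is},\frac{\zeta_{i2}(4-9\varepsilon_{il}^{4/3})}{\lambda_i^2}\Big\},
$$

$$
C=\sum_{i=1}^N\Big[\sum_{s=1}^n\kappa_{is}\chi_{is}^{3/2}+\zeta_{i1}\Big(\frac{\|\theta_i\|^2}2+\frac m8\Big)+\zeta_{i2}\sum_{l=1}^m\Big(\frac1{12}+\frac3{4\varepsilon_{il}^4}\Big)\theta_{il}^4\Big].
$$

**Theorem 2.** Let Assumptions 1–3 and conditions 1)–5) hold. Apply (3) and (8) to (2), taking for $r_i$ either the moving average (6) or, provided it is $C^n$, the output $\hat v_i$. Let

$$
M\ge\frac{m+n/4}{n+1}.
$$

Then, from every initial condition, the solution exists on $[0,\infty)$ and satisfies

$$
|e_i(t)|\le\sqrt2\min\Big\{\Big(\frac{MC}{\varpi\eta}\Big)^{1/4},\Big(\frac C{\varpi\kappa}\Big)^{2/3}\Big\} \tag{9}
$$

for all $i$ and all

$$
t\ge t_a:=t_o+\max\Big\{\frac4\kappa+\frac M{\eta(1-\varpi)},\ \frac4{\kappa(1-\varpi)}+\frac M\eta\Big\}. \tag{10}
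$$

If Assumption 4 also holds, all closed-loop signals are bounded, so the problem of Definition 1 is solved.

The bounds of [1] are (9)–(10) with $M=N$. This value is admissible when $m\le N(n+1)-n/4$. It is admissible for every $m$ if the controller uses $\sqrt m\,\Gamma_i$ in place of $\Gamma_i$, with $\lambda_i,\kappa,\eta,C$ left unchanged.

*Proof:* Fix an agent. By Theorem 1, either choice of $r$ is $C^n$ and equals $v$ on $[t_o,\infty)$. On the maximal interval of existence, put $\tilde\theta=\theta-\hat\theta$, $\tilde v=v-r$, and

$$
Z=\frac12\sum_{s=1}^nz_s^2,\qquad Y=\frac{\lambda_i}2\|\tilde\theta\|^2,\qquad V=Z+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta\le Z+Y.
$$

*Step 1: an identity for $\dot V$.* With $z_{n+1}=0$, the chain rule gives, for every $s$,

$$
\dot z_s=z_{s+1}+\alpha_s+w_s^T\theta+B_sv-E_s-g_s(\tau_n-\ell).
$$

Substituting (7),

$$
\dot z_s=\Big[z_{s+1}-z_{s-1}+\sum_{l<s}(g_lw_s)z_l-\sum_{l>s}(g_sw_l)z_l\Big]-\psi_s+w_s^T\tilde\theta+B_s\tilde v.
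$$

The brackets form a skew-symmetric matrix applied to $z$, so they contribute nothing to $\dot Z$. The term $\sum_sz_sw_s^T\tilde\theta=\tilde\theta^T\tau_n$ is cancelled by the adaptive law. Thus

$$
\dot V=\sum_{s=1}^n\big(z_sB_s\tilde v-z_s\psi_s\big)+\zeta_1\tilde\theta^T\hat\theta+\zeta_2\tilde\theta^T\hat\theta^3. \tag{11}
$$

*Step 2: scalar estimates.* The following four inequalities hold:

$$
\begin{aligned}
z_sB_s\tilde v&\le\tfrac12(1+d_s)z_s^2+\tfrac12\textstyle\sum_{l=1}^n(b_l\tilde v)^2,\\
\chi_s^{3/2-2\beta}z_s^{2\beta}&\ge|z_s|^{3/2}-\chi_s^{3/2},\\
\tilde\theta^T\hat\theta&\le\tfrac12\|\theta\|^2+\tfrac18-\big(\tfrac12\|\tilde\theta\|^2\big)^{3/4},\\
\tilde\theta_l\hat\theta_l^3&\le\Big(\frac1{12}+\frac3{4\varepsilon_l^4}\Big)\theta_l^4-\frac{4-9\varepsilon_l^{4/3}}4\,\tilde\theta_l^4.
\end{aligned}
$$

The first is $xy\le(x^2+y^2)/2$ applied to each term of $B_s$, using $b_l=\xi_lb_l$. The second is $y^{3/2}\le1+y^{2\beta}$ at $y=|z_s|/\chi_s$. The third combines $2\tilde\theta^T\hat\theta\le\|\theta\|^2-\|\tilde\theta\|^2$ with $\max_{y\ge0}(y^{3/4}-y)=27/256<1/8$. For the fourth, expand

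$$
\tilde\theta_l\hat\theta_l^3=\theta_l^2(\tilde\theta_l\theta_l-3\tilde\theta_l^2)+3\tilde\theta_l^3\theta_l-\tilde\theta_l^4.
$$

The expression in parentheses is at most $\theta_l^2/12$, and Young's inequality gives $\tilde\theta_l^3\theta_l\le\frac34\varepsilon_l^{4/3}\tilde\theta_l^4+\theta_l^4/(4\varepsilon_l^4)$.

Insert these estimates in (11). Use $\rho_s>\frac12$, together with $\sum|z_s|^{3/2}\ge Z^{3/4}$, $\sum z_s^4\ge4Z^2/n$ and $\sum\tilde\theta_l^4\ge\|\tilde\theta\|^4/m$. With $\Theta=\frac n2\sum_l(b_l\tilde v)^2$, this gives

$$
\dot V\le-\kappa\big(Z^{3/4}+Y^{3/4}\big)-(n+1)\eta\Big(\frac{4Z^2}n+\frac{Y^2}m\Big)+C+\Theta. \tag{12}
$$

Now $V^{3/4}\le Z^{3/4}+Y^{3/4}$, and Cauchy–Schwarz gives $V^2\le(n/4+m)(4Z^2/n+Y^2/m)$. Therefore

$$
\dot V\le-\kappa V^{3/4}-\frac\eta MV^2+C+\Theta. \tag{13}
$$

If $\sqrt m\,\Gamma$ replaces $\Gamma$ in the controller and in $V$, then (11) and (12) are unchanged, while $V\le Z+Y/\sqrt m$. The factor $n/4+m$ becomes $n/4+1\le N(n+1)$, so (13) holds with $M=N$.

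*Step 3: existence and boundedness.* The function $\Theta$ is continuous on $[0,\infty)$ and vanishes after $t_o$, so it is bounded. By (13), $V$ is bounded, and hence so are $z$ and $\hat\theta$. The observer states and $r,\dots,r^{(n)}$ are continuous and eventually equal $v$ or its derivatives. They are therefore bounded by Assumption 3.

Each $\alpha_s$ is a polynomial in $x_1,\dots,x_s,\hat\theta,r,\dots,r^{(s-1)}$ and the derivatives of $\phi_1,\dots,\phi_s$ of orders $0,\dots,s-1$. Since $x_s=z_s-Rr^{(s-1)}+\alpha_{s-1}$, the signals $x_1,\alpha_1,\dots,x_n,\alpha_n,u$ are successively bounded on bounded time intervals. This excludes finite escape. Under Assumption 4, the same argument bounds them on $[0,\infty)$.

*Step 4: convergence.* For $t\ge t_o$, one has $\Theta=0$ and $e=z_1$. Set

$$
V_*=\min\Big\{\Big(\frac{MC}{\varpi\eta}\Big)^{1/2},\Big(\frac C{\varpi\kappa}\Big)^{4/3}\Big\}.
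$$

When $V>V_*$, the constant $C$ in (13) is at most $\varpi$ times the decay term that corresponds to this minimum. Hence Lemma 1 applies on $[t_o,\infty)$ with $\gamma_1=\frac14$, $\gamma_2=1$, and $(A,B)$ equal to $(\kappa,(1-\varpi)\eta/M)$ or $((1-\varpi)\kappa,\eta/M)$. It gives $|e|\le\sqrt{2V}\le\sqrt{2V_*}$ for $t\ge t_a$, which is (9). $\blacksquare$

**Remark 3.** With the moving average (6), the filters in (3) can be deleted. The same proof then needs only conditions 1)–2), with $t_*+\Delta$ in place of $t_o$.

**Remark 4.** Steps 1, 2 and 4 can be carried out on $[t_o,\infty)$ alone, where $\hat v_i=v$ is smooth. Thus, for $r_i=\hat v_i$, the bounds (9)–(10) hold along every solution that can be continued to time $t_o$, whatever the earlier regularity of $\hat v_i$.

## IV. Two Examples

In both examples $N=q=1$, $a_{10}=1$, $S=0$, $v=0$, $b_s=0$ and $R=-1$. The observer gains satisfy conditions 1)–5), as they do when $\mu_1$ and $\mu_2$ are large. Assumptions 1–4 hold, and (8) with $r=\hat v$ is exactly the controller printed in [1].

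**Example 1 (the filters can produce unbounded signals).** Take $n=2$, $\phi_1=\phi_2=0$, $\epsilon_2(0)=\hat v(0)=0$ and $\epsilon_1(0)=1$. Then $\epsilon_2\equiv0$. With $d=\epsilon_1-\hat v$,

$$
\dot\epsilon_1=-f_\delta(\epsilon_1),\qquad \dot{\hat v}=f_\delta(d).
$$

The state $\epsilon_1$ decreases to zero, and $\hat v$ increases as long as $d>0$. So $d$ has a first zero $t_1$, and $\epsilon_1(t_1)=\hat v(t_1)>0$. Since $a/b<1$, $f_\delta'(d)\to\infty$ as $d\downarrow0$. Consequently

$$
\ddot{\hat v}=-f_\delta'(d)\big(f_\delta(\epsilon_1)+f_\delta(d)\big)\to-\infty\qquad\text{as }t\uparrow t_1.
$$

The input is $u=\ddot{\hat v}+\alpha_2$, where $\alpha_2$ is a polynomial in $x_1,x_2,\hat v,\dot{\hat v}$. Hence $x$ and $u$ cannot both be bounded on $[0,t_1)$, contrary to [1, Theorem 2].

**Example 2 (the residual set can be too small).** Take $n=1$, zero initial states, $\Gamma=I_m$ and $\theta=(1,\dots,1)^T$. Set $\varpi=\varepsilon_l=\frac12$ and all other controller parameters equal to $1$. Then $\hat v\equiv0$ and $C\le14m$. With $M=N=1$, the numbers $\kappa,\eta,t_a$ do not depend on $m$, so the radius claimed in [1] is $O(m^{1/4})$.

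Let $\phi_1(t)=k_h(t)\theta/\sqrt m$, where $k_h\ge0$ is smooth, is supported in $(t_a,t_a+h)$, and has integral $\pi/2$. Until $t_a$, both $e$ and $\hat\theta$ remain zero. With $y=\theta^T\tilde\theta/\sqrt m$,

$$
\dot e=k_hy-2e-e^3,\qquad \dot y=-k_he+\theta^T\ell/\sqrt m,\qquad (e,y)(t_a)=(0,\sqrt m).
$$

For fixed $m$, (12) bounds $e$ and $\hat\theta$ independently of $h$. The system is therefore a rotation through the angle $\pi/2$, with a perturbation bounded independently of $h$. Variation of constants gives $e(t_a+h)=\sqrt m+O(h)$. For large $m$ and small $h$, this exceeds the claimed radius.

The cause is a missing factor $1/m$ in [1, (27b)]. With the least admissible $M$, the radius (9) is $O(\sqrt m)$ in this example, so its order in $m$ is sharp. The threshold $N(n+1)-n/4$ is not claimed to be sharp.

## V. Conclusions

The observer theorem of [1] follows from a single integration over the whole attack history, and the regulation theorem from a single Lyapunov identity per agent. Under Assumptions 1–4 and the original gain conditions, the original residual set and convergence time hold and all signals are bounded, provided the estimate is smoothed when necessary and the adaptation gain is rescaled when $m$ is large. The examples show that neither proviso can simply be dropped.

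## Appendix: Proof of Theorem 1

*Part I: convergence of the network layer.* Put $y_i=\epsilon_{in}-v$, $y_0=0$ and $U=\frac12\sum_i\|y_i\|^2$. Since $f_\mu$ is odd and the weights between agents are symmetric,

$$
\dot U\le\lambda_SU-\sum_{0\le j<i\le N}a_{ij}^\sigma(t)(y_i-y_j)^Tf_\mu(y_i-y_j).
$$

The sum is nonnegative, so $\dot U\le c_4U$ at all times. Hence solutions of this layer are global, and $U$ stays at zero once it gets there.

When no link is attacked, stack the vectors $a_{ij}(y_i-y_j)$, $j<i$. The resulting vector has at most $qN^2$ entries and, by (1), squared norm at least $2\lambda_HU$. Since $\mu_2(2\lambda_H)^{1-\gamma}\ge c_2$ and $\mu_3(qN^2)^{-\gamma}(2\lambda_H)^{1+\gamma}=c_3$, Lemma 2 gives

$$
\dot U\le-c_1U-c_2U^{1-\gamma}-c_3U^{1+\gamma}=-U^{1-\gamma}Q(U^\gamma).
$$

Suppose $U(t)>0$, so that $U>0$ on $[0,t]$. On this interval, consider

$$
F=\int_0^{U^\gamma}\frac{dw}{\gamma Q(w)}\in(0,J),\qquad \dot F=\frac{\dot U}{U^{1-\gamma}Q(U^\gamma)}.
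$$

Then $\dot F\le-1$ between attacks, and $\dot F\le c_0$ during them. Integrating and using Assumption 1,

$$
\Lambda(t):=t-(1+c_0)D(t)\le F(0)-F(t)<J.
$$

The affine function $\Lambda$ has slope $(p_d-1-c_0)/p_d>0$, and $\Lambda(t_*)=J$. Thus $t<t_*$, which proves (i).

*Part II: convergence of the filters.* Each filter has the form $\dot\epsilon=S\epsilon-f_\delta(\epsilon-g)$ with a continuous input $g$. Monotonicity gives $\epsilon^Tf_\delta(\epsilon-g)\ge\epsilon^Tf_\delta(-g)$, so

$$
\tfrac d{dt}\|\epsilon\|^2\le(\lambda_S+1)\|\epsilon\|^2+\|f_\delta(g)\|^2.
$$

Hence no filter escapes in finite time. Once $g=v$, condition 5) and Lemma 2 show that $W=\|\epsilon-v\|^2$ satisfies

$$
\dot W\le-2\delta_2W^{1-\gamma}-2\delta_3q^{-\gamma}W^{1+\gamma}.
$$

By Lemma 1 with $V_*=0$, $\epsilon=v$ after a further time at most $\Delta$. There are $n$ filters, which proves (ii).

*Part III: comparison with the bound of [1].* By (5), it suffices to show that $\Lambda(\bar t_o+T)\ge J$. Put

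$$
L=\frac1{c_1}\ln\Big(1+\frac{c_1}{c_3}\Big)=\int_1^\infty\frac{dw}{Q(w)-c_2}.
$$

Condition 2) makes $\bar t_o$ positive. Since $c_0<c_4/c_1$, the first equation in (4) gives $\gamma\Lambda(\bar t_o)\ge L$.

Condition 4) and the second equation in (4) give $c_2(p_d-1)/c_4\le\gamma c_2T(p_d-1)/p_d$, that is, $\gamma c_4T/p_d\ge1$. The same equation then yields $c_2(p_d-1)/c_4\ge\exp(1)>2$. Hence

$$
\gamma\Lambda(\bar t_o+T)\ge L+\frac{p_d-1-c_0}{c_4}\ge L+\frac2{c_2}-\frac{c_0}{c_4}. \tag{14}
$$

On the other hand, $(w/Q)'=(c_2-c_3w^2)/Q^2$, so $c_0/c_4\le\int_0^\infty c_2Q^{-2}\,dw$. The function $(Q+c_2)/Q^2$ is at most $2/c_2$ on $[0,1]$ and at most $1/(Q-c_2)$ on $[1,\infty)$. Therefore

$$
\gamma J+\frac{c_0}{c_4}\le\int_0^\infty\frac{Q+c_2}{Q^2}\,dw\le\frac2{c_2}+L. \tag{15}
$$

Inequalities (14) and (15) prove (iii). $\blacksquare$
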